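# THE ADDITIVE MEAN BEYOND THE UNIVARIATE RATE WHEN A MULTIPLICATIVE VOLATILITY HAS ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregression with additive mean and multiplicative volatility, the usual rate for a mean component of smoothness $s$ is $n^{-s/(2s+1)}$. We study how much better one can do when volatility factors vanish outside the interval of estimation. The factors are bounded and piecewise monotone, and the range of the mean stays away from their zeros. Components are compared up to constants in an integrated loss, and lower bounds are for Gaussian innovations. If no two factors share a zero, we find the exact minimax order. One estimator attains it for all components without knowing the volatility. With quadratic zeros in $k\ge1$ of the other factors the order is $(n\log^{k-1}n)^{-s/(s+1)}$, which beats root-$n$ for $s>1$. If quadratic zeros may be shared, the exponent at lag $\alpha$ is still $s/(s+1)$, unless every zero belongs to a set of lags of the form $\{\alpha,2\alpha,\dots,k\alpha\}$. In that case it is $s/(2s+1)$. Lowering the volatility can therefore make estimation harder by a power of $n$. Finally, for $s>2$, a shared zero of unequal orders can destroy the oracle property.

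**Keywords.** Additive mean; minimax lower bound; multiplicative volatility; oracle property; residual tests; vanishing volatility.

## 1. INTRODUCTION

The volatility of a time series determines how much each observation reveals about the conditional mean. When several lags are involved, a calm spell caused by one lag can be used to learn the effect of another. We examine this in the model of Yang, Härdle and Nielsen (1999),

$$Y_i=m(X_i)+\sigma(X_i)\xi_i,\qquad X_i=(Y_{i-1},\dots,Y_{i-d}),\qquad 1\le i\le n, \tag{1.1}$$

where $d\ge2$ and, with constants absorbed into the components,

$$m(x)=\sum_{\beta=1}^d m_\beta(x_\beta),\qquad \sigma^2(x)=v(x)=\prod_{\beta=1}^d v_\beta(x_\beta). \tag{1.2}$$

Using marginal integration of local polynomials of degree $s-1$, those authors obtained the rate $n^{-s/(2s+1)}$ for every component.

This is the optimal rate of Stone (1985) for additive regression, and later work has refined it. Mammen *et al.* (1999) and Horowitz *et al.* (2006) established the oracle property, by which a component can be estimated as well as if the others were known. Wang and Yang (2007) did so for autoregressions, and Kim and Linton (2004) treated a wider class of volatility models. The work closest to ours is by Efromovich (2013). He showed that a positive scale function depending on auxiliary covariates enters the sharp minimax constant through a harmonic mean of the variance. In these results the volatility affects only constants. The opposite influence, of the mean on the rate for the variance, was determined for one random covariate by Shen *et al.* (2020).

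Assumption (A1) of Yang *et al.* (1999), however, requires positive volatility only near the point of estimation. Zeros elsewhere occur, for example, in the linear ARCH model of Robinson (1991), where they are known as an obstacle to likelihood methods (Francq and Zakoïan, 2010). Under (1.2) a zero of one factor removes the noise on a whole hyperplane, and on that hyperplane the other additive components remain visible.

Suppose that $v_2$ has a quadratic zero. Heuristically, about $n\lambda$ observations then have noise below $\lambda$, and they determine $m_1$ to within $\lambda+(n\lambda)^{-s}$. This suggests the rate $n^{-s/(s+1)}$. Such exponents are familiar from regression with one-sided errors (Hall and Van Keilegom, 2009; Jirak *et al.*, 2014), but here the errors may be Gaussian.

The heuristic ignores three difficulties. The zeros are unknown. The other components have to be removed with the same accuracy. Moreover, the model generates its own design, so the value that makes $Y_i$ quiet may already have frozen the regressor of interest. We show that the first difficulty costs nothing in our rates, while each of the other two can cost a power of $n$. We are not aware of earlier minimax results for this situation.

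Let $I=[-1,1]$ be the interval of estimation and let $R>1$ be an integer. We assume the following.

(B1) The $\xi_i$ are i.i.d., with $E\xi_i=0$, $E\xi_i^2=1$ and $E\xi_i^4\le m_4$. Their density is bounded away from zero on compact sets.

(B2) The mean lies in the class $\mathcal F$ of additive functions with $\sup|m|\le1/2$ whose components have Hölder norm of order $s\ge1$ at most $L$ on $\mathbb R$.

(B3) Each $v_\beta$ is nonnegative, bounded and continuous, and has finitely many intervals of monotonicity in $[-R,R]$. It is bounded away from zero on $I$ and on $\{|y|\ge R\}$.

The gap between the range of $m$ and the zeros keeps the process from being trapped at a zero. We do not assume a regular stationary density, as in (A7) of Yang *et al.* (1999). The initial state $X_1$ is fixed and arbitrary. Positive constants $c,C$ may depend on $v$, on the law of $\xi_i$ and on the other fixed parameters, but not on $n$, $m$ or $X_1$. Throughout, $n$ is large.

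LEMMA 1.1. *Under (B1)–(B3), let $\mu$ be the law of $X_{i+d}$ when $X_i$ is uniform on $I^d$. Then $P(X_{i+3d}\in\cdot\mid X_i=x)\ge c\mu$ for all $x$. In particular, $\{X_i\}$ is uniformly ergodic.*

Section 2 defines the estimator and states three theorems. Section 3 applies them to models with two active lags. All proofs are in Section 4.

## 2. THE ESTIMATOR

We do not estimate the volatility. Instead we require the residuals to pass many weighted tests, each of which is valid whatever the volatility is. Estimation by testing follows Birgé (2006), residual constraints follow Davies and Kovac (2001), and code lengths are used as in Barron and Cover (1991). The truncated score is in the spirit of Catoni (2012).

Put $K=4m_4$, let $[t]$ be the projection of $t$ onto $[-1,1]$, and set

$$\psi(t)=\frac{[t]-K[t]^2}{8K}.$$

For each $\lambda=2^{-k}$, $k\ge0$, fix a $\lambda$-net $\mathcal N_\lambda$ of $\mathcal F-\mathcal F$ in the uniform norm on $[-R,R]^d$. By Kolmogorov and Tikhomirov (1961) we can take $\log\#\mathcal N_\lambda\le C\lambda^{-1/s}$. A *test* is a triple $\pi=(\lambda,g,\tau)$ of the following kind.

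* The level $\lambda$ is of the form $2^{-k}$.
* The direction $g$ is either in $\mathcal N_\lambda$ or a finite sum of terms $P(x_\beta)1\{x_\beta\in T\}$. Here $P$ is a polynomial with rational coefficients and $T$ is an interval with rational endpoints.
* The envelope is $\tau(x)=\prod_\beta\tau_\beta(x_\beta)$. Each $\tau_\beta$ is a step function with finitely many rational jump points. Its values are positive rationals or $\infty$, and it is infinite outside $[-R,R]$.

Encode the tests by a prefix-free binary code which lists the rationals involved and, for $g\in\mathcal N_\lambda$, the index of $g$. The code length $\ell(\pi)$ can be taken at most a constant times the total number of binary digits, and $\sum_\pi e^{-\ell(\pi)}\le1$. Define the weight

$$w_\pi=\frac{g}{4K(g^2+\tau^2)}\,1\{|g|\ge64K\lambda\},$$

which is zero where $\tau=\infty$. Call $f\in\mathcal F$ *accepted* if

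$$\sum_{i=1}^n\psi\big[w_\pi(X_i)\{Y_i-f(X_i)\}\big]\le\ell(\pi)+\log^2n\quad\text{for all }\pi. \tag{2.1}$$

Let $\hat m=\sum_\beta\hat m_\beta$ be an accepted function, or zero if there is none. A measurable choice exists because $\mathcal F$ is compact under locally uniform convergence and the constraints are continuous in $f$. The estimator uses only $d,s,L,R$ and $m_4$. We make no claim about its computational cost.

Components are defined up to constants, so we measure errors by

$$|f|_r=\Big\{\iint_{I^2}|f(y)-f(y')|^r\,dy\,dy'\Big\}^{1/r},\qquad |f|_\infty=\sup_{y,y'\in I}|f(y)-f(y')|.$$

For Gaussian innovations let

$$\mathcal R_{n,\alpha}(r)=\inf_{\tilde m_\alpha}\sup_{m\in\mathcal F}E|\tilde m_\alpha-m_\alpha|_r,$$

where the estimators $\tilde m_\alpha$ are allowed to know $v$.

Write $\bar x$ for $x$ without its $\alpha$th coordinate, and put

$$J_\alpha(\lambda)=\int_{[-R,R]^{d-1}}\frac{\lambda^2}{\lambda^2+\prod_{\beta\ne\alpha}v_\beta(x_\beta)}\,d\bar x .$$

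Let $\varepsilon_n$ be the unique solution of

$$n\,\varepsilon_n^{1/s}J_\alpha(\varepsilon_n)=1. \tag{2.2}$$

Since $c\lambda^2\le J_\alpha(\lambda)\le C$ for $\lambda\le1$, we have $cn^{-s}\le\varepsilon_n\le Cn^{-s/(2s+1)}$. Call $q\ge0$ *admissible* if $J_\alpha(\lambda)\ge c(\lambda/\varepsilon)^qJ_\alpha(\varepsilon)$ for $0<\varepsilon\le\lambda\le1$. The value $q=0$ is always admissible.

The first theorem gives the exact order of the risk.

THEOREM 1. *Assume (B1)–(B3).*

*(a) For every $r>0$, $\mathcal R_{n,\alpha}(r)\ge c\varepsilon_n$. This remains true when the other mean components are known.*

*(b) Suppose that no $v_\beta$ with $\beta\ne\alpha$ shares a zero with a factor $v_\gamma$, $\gamma<\beta$. If $q$ is admissible and $0<r<q+1/s$, then*

$$\sup_{m\in\mathcal F}E|\hat m_\alpha-m_\alpha|_r\le C\varepsilon_n .$$

Say that a zero $z$ of $v_\beta$ has *order* $a$ if $v_\beta(y)\asymp|y-z|^{2a}$ near $z$. Suppose that the factors with $\beta\ne\alpha$ have finitely many zeros, each of some order. Let $a$ be the largest order and $k$ the number of lags $\beta\neq\alpha$ at which it occurs. Then

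$$\varepsilon_n\asymp\begin{cases}n^{-s/(2s+1)}& a<1/2,\text{ or no zeros},\\ (n\log^kn)^{-s/(2s+1)}&a=1/2,\\ (n\log^{k-1}n)^{-as/(a+s)}&a>1/2,\end{cases} \tag{2.3}$$

and every $q<\min(2,1/a)$ is admissible. A nondegenerate zero of a smooth factor is quadratic, that is, $a=1$, and then the theorem covers the $L^1$ loss. If some $v_\beta$, $\beta\neq\alpha$, vanishes on an interval, then $\varepsilon_n\asymp n^{-s}$, the rate of noiseless interpolation.

The second theorem allows quadratic zeros to be shared in any way. Call the lag $\alpha$ *exceptional* if, for every $z$, the set $\{\beta:v_\beta(z)=0\}$ is empty or of the form $\{\alpha,2\alpha,\dots,k\alpha\}$, where $k\ge1$ may depend on $z$. As soon as $v$ has a zero, at most one lag is exceptional.

THEOREM 2. *Assume (B1)–(B3), and let the factors have finitely many zeros, all quadratic.*

*(a) If $\alpha$ is not exceptional, then for all $\eta>0$ and $r>0$*

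$$\sup_{m\in\mathcal F}E|\hat m_\alpha-m_\alpha|_\infty\le Cn^{-s/(s+1)+\eta},\qquad \mathcal R_{n,\alpha}(r)\ge c\,(n\log^{d-2}n)^{-s/(s+1)}.$$

*(b) If $\alpha$ is exceptional and $0<r\le2$, then $\mathcal R_{n,\alpha}(r)\asymp n^{-s/(2s+1)}$, and $\hat m_\alpha$ attains this order.*

In both theorems, knowing the other components would not improve the exponent. The third theorem shows that this can fail when a shared zero has unequal orders. Put

$$u(y)=\frac{(y-2)^2}{1+(y-2)^2}.$$

THEOREM 3. *Let $d=R=3$, $v(x)=u(x_1)u(x_2)^2$ and $s>2$, and let the innovations be Gaussian. If $m_1$ and $m_2$ are known, there is an estimator with*

$$\sup_{m\in\mathcal F}E|\tilde m_3-m_3|_\infty\le C(n^{-1}\log^2n)^{2s/(s+2)}.$$

*If they are unknown, then $\mathcal R_{n,3}(r)\ge c/n$ for every $r>0$.*

Since $2s/(s+2)>1$, the gap is a power of $n$, although all components are equally smooth. We do not determine the exact order of $\mathcal R_{n,3}(r)$ in this example.

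Zeros bring no corresponding gain for the volatility on $I$. The standard lower bound $n^{-s/(2s+1)}$ for an $s$-smooth perturbation of $\log v_\alpha$ continues to hold, as noted after Lemma 4.3.

## 3. AN APPLICATION

Take $s=2$, which corresponds to local linear smoothing and the usual rate $n^{-2/5}$. For Gaussian innovations and $r=1$, Theorems 1 and 2 give the following minimax orders.

| Lags | Volatility | $m_1$ | Other component |
|---|---|---|---|
| 1, 2 | $u(x_2)$ | $n^{-2/3}$ | $n^{-2/5}$ |
| 1, 2 | $u(x_1)u(x_2)$ | $n^{-2/5}$ | $n^{-2/3}$ |
| 1, 2 | $u(-x_1)u(x_2)$ | $n^{-2/3}$ | $n^{-2/3}$ |
| 1, 3 | $u(x_1)u(x_3)$ | $n^{-2/3+o(1)}$ | $n^{-2/3}$ |

The volatility in the second row is nowhere larger than in the first, yet $m_1$ is harder to estimate. A value $Y_{i-2}\approx2$ makes $Y_i$ quiet, but it also makes $Y_{i-1}$ quiet and holds it near its conditional mean. The precise observations then fail to explore the argument of $m_1$. Moving one zero removes the obstruction, and so does replacing lag 2 by lag 3.

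Lags 1 and 3 are those used by Yang *et al.* (1999) for exchange rate returns. We do not claim that the volatility of that series has zeros.

These effects are dynamic. Suppose instead that the $X_i$ are i.i.d. on $[-R,R]^d$, with a density bounded away from zero and infinity. The proof of Theorem 1 then applies with $\mu$ equal to the design law and with no condition on shared zeros. In that regression model the order is given by (2.2), whether or not the other components are known.

## 4. PROOFS

We write $|S|$ for the Lebesgue measure of a set and put $v_\gamma\equiv1$ for $\gamma<0$. For a small constant $c_0>0$ let

$$G_\beta=\{y\in[-R,R]:v_\gamma(y)\ge c_0\text{ for }1\le\gamma<\beta\}\supset I .$$

LEMMA 4.1. *(a) On $G_1\times\dots\times G_d$, the measure $\mu$ is at least $c$ times Lebesgue measure.*

*(b) Let $j\ne\alpha$, $|z|<R$ and $v_{j-\alpha}(z)>0$. There is a neighbourhood $U$ of $z$ such that, for Borel sets $S\subset I$ and $T\subset U$,*

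$$\mu\{x_\alpha\in S,\ x_j\in T,\ x_\beta\in I\text{ for all other }\beta\}\ge c|S||T| .$$

PROOF OF LEMMAS 1.1 AND 4.1. We use two facts. First, the next observation falls in $I$ with probability at least $c$ from every state, because $|m|\le1/2$ and $\sigma$ is bounded. Second, from states where $v$ exceeds a given positive constant, its density is at least $c$ on $[-R,R]$.

Applying each fact $d$ times shows that the law of $X_{i+2d}$ given $X_i$ dominates $c$ times the uniform law on $I^d$. Lemma 1.1 follows.

Under $\mu$ the coordinates are generated in the order $x_d,\dots,x_1$, following $d$ values in $I$. The conditional variance of $x_l$ is at least $c\prod_{\beta>l}v_{\beta-l}(x_\beta)$. On $\prod_\beta G_\beta$ this is bounded below for every $l$, which gives (a). In (b) it is bounded below for $l=j$ and $l=\alpha$. Use the second fact for these two coordinates and the first fact for the rest. ∎

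The next lemma is the source of all our upper bounds. Put $M=64K+1$.

LEMMA 4.2. *There is an event $\Omega_n$, of probability at least $1-3\exp(-\log^2n)$, on which $m$ is accepted and the following holds. Let $f$ be accepted and $\delta=m-f$. Let $\pi=(\lambda,g,\tau)$ be any test with $\sigma\le\tau$ everywhere and $|\delta-g|\le\lambda$ on $\{\tau<\infty\}$. Then*

$$\int_{\{|\delta|>M\lambda\}}\frac{\lambda^2}{\lambda^2+\tau^2}\,d\mu\le C\,\frac{\ell(\pi)+\log^2n}{n}. \tag{4.1}$$

PROOF. The function $\psi$ is 1-Lipschitz and satisfies

$$|\psi(t)|\le|[t]|/4,\qquad \psi(t)\ge(t-2Kt^2)/(8K).$$

From $\xi^2\le m_4(\xi^2\wedge1)+\xi^4/(4m_4)$ we get $E(\xi^2\wedge1)\ge2/K$. Since $|[t]-t|\le t^2$ and $E\xi=0$, for every real $\theta$

$$E([\theta\xi])\le\theta^2\wedge1\le\tfrac K2E([\theta\xi]^2).$$

Hence $E\psi(\theta\xi)\le-E([\theta\xi]^2)/16\le-E\psi(\theta\xi)^2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now gives

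$$Ee^{\psi(\theta\xi)}\le1. \tag{4.2}$$

Next suppose that $b^2+\theta^2\le b/(4K)$. Then $E\psi(b+\theta\xi)\ge b/(16K)$ and $E\psi(b+\theta\xi)^2\le b/(64K)$, so

$$Ee^{-\psi(b+\theta\xi)}\le e^{-3b/(64K)}. \tag{4.3}$$

For a test $\pi$ define the functions $b=w_\pi g$ and $\theta=w_\pi\sigma$. Write $b_i,\theta_i$ for their values at $X_i$, and put $\ell^*=\ell(\pi)+\log^2n$. We have $0\le b\le1$, and $\sigma\le\tau$ implies $b^2+\theta^2\le b/(4K)$. Each of the following inequalities fails with probability at most $e^{-\ell^*}$, the second being asserted only when $\sigma\le\tau$:

$$\begin{aligned}\sum_i\psi(\theta_i\xi_i)&\le\ell^*,\\ \sum_i\psi(b_i+\theta_i\xi_i)&\ge\frac3{64K}\sum_ib_i-\ell^*,\\ \sum_ib_i&\ge cn\int b\,d\mu-\ell^* .\end{aligned}$$

The first two follow from (4.2) and (4.3) by successive conditioning and Markov's inequality. For the third, keep every $3d$th term and use $E(e^{-b_{i+3d}}\mid X_i)\le\exp(-c\int b\,d\mu)$, which follows from Lemma 1.1. Let $\Omega_n$ be the event that these inequalities hold for all tests. The first says that $m$ is accepted.

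For $f$ and $\pi$ as in the statement, $|w_\pi(\delta-g)|\le|w_\pi|\lambda\le b/(64K)$. Therefore

$$\ell^*\ge\sum_i\psi\{w_\pi(X_i)\delta(X_i)+\theta_i\xi_i\}\ge\frac{2}{64K}\sum_ib_i-\ell^* .$$

The third inequality now gives $\int b\,d\mu\le C\ell^*/n$. Where $|\delta|>M\lambda$ and $\tau<\infty$ we have $|g|\ge64K\lambda$, and so $4Kb\ge\lambda^2/(\lambda^2+\tau^2)$. ∎

The losses of $\hat m$ are bounded, so the complement of $\Omega_n$ is negligible in every risk bound below.

For the lower bounds we use the method of Assouad (1983). Divide $[3/4,1]$ into $N$ equal cells $I_k$. Let $\phi_k$ be a fixed smooth nonnegative bump, rescaled to $I_k$ and to the height $\lambda=c_1N^{-s}$. For small $c_1\le1$, all sums $\sum_k\omega_k\phi_k$ with $\omega\in\{0,1\}^N$ satisfy the bounds in (B2).

LEMMA 4.3. *Let the innovations be Gaussian. Suppose that the functions $m^\omega=m^0+\sum_k\omega_k\Delta_k$ lie in $\mathcal F$ and have $\alpha$th component $\sum_k\omega_k\phi_k$. With $0/0=0$, put*

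$$e_k(\omega)=\sum_{i=1}^nE_\omega\Big\{1\wedge\frac{\Delta_k^2}{v}(X_i)\Big\}.$$

*If $\sum_ke_k(\omega)\le N/9$ for all $\omega$, then every estimator of $m_\alpha$ has $|\cdot|_r$-risk at least $c\lambda$ at some $m^\omega$.*

PROOF. Let $\omega$ and $\omega'$ differ in coordinate $k$ only. Let $Q$ be the law of the chain which uses the mean $m^\omega$ on $\{\Delta_k^2>v\}$ and $m^{\omega'}$ elsewhere.

The laws $Q$ and $P_{\omega'}$ have the same transitions until that set is visited, so their total variation distance is at most $e_k(\omega')$. The Kullback–Leibler divergence of $P_\omega$ from $Q$ is at most $e_k(\omega)/2$. By Pinsker's inequality,

$$\|P_\omega-P_{\omega'}\|_{\rm TV}\le e_k(\omega')+\tfrac12e_k(\omega)^{1/2}.$$

The average of the right side over $k$ and $\omega$ is at most $1/9+1/6<1/2$. Under the uniform prior, the Hamming error $H$ of any estimate of $\omega$ thus satisfies $EH\ge N/4$.

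Given $\tilde m_\alpha$, estimate $\omega_k$ by the $t\in\{0,1\}$ which minimizes

$$\int_{I_k}\int_{-1}^0|\tilde m_\alpha(y)-\tilde m_\alpha(y')-t\phi_k(y)|^r\,dy'\,dy .$$

The two values add up to at least $c\lambda^r/N$. Hence $|\tilde m_\alpha-m_\alpha|_r\ge c\lambda(H/N)^{1/r}$. As $0\le H/N\le1$, the lemma follows. ∎

The same argument applies to the volatilities $v(x)\exp\{\sum_k\omega_k\phi_k(x_\alpha)\}$ with known mean. There the divergences between neighbours sum over $k$ to at most $Cn\lambda^2$, whatever the zeros. This gives the comment at the end of Section 2.

PROOF OF THEOREM 1. (a) Take $m^0=0$ and $\Delta_k(x)=\phi_k(x_\alpha)$. Let $F(\bar x)$ be the integrand in $J_\alpha(\lambda)$. Since $v_\alpha\ge c$ on $I$,

$$\sum_k\{1\wedge\Delta_k^2/v\}\le CF .$$

Given the past, an observation is normal, possibly degenerate, with mean in $[-1/2,1/2]$. Its density on $[-R,R]\setminus I$ is therefore bounded, whatever its variance. If $x_\beta$ lies outside $[-R,R]\setminus I$, then $v_\beta(x_\beta)\ge c$, and replacing $x_\beta$ by any point of $I$ changes $F$ by a bounded factor.

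It follows that the conditional expectation of $F$ over its most recent coordinate is at most $C$ times its integral over $[-R,R]$ in that coordinate. The replacement property survives integration, so we can repeat this for each coordinate in turn. We obtain $E_\omega F(\bar X_i)\le CJ_\alpha(\lambda)$ for $i>d$, and thus

$$\sum_ke_k(\omega)\le d+CnJ_\alpha(\lambda).$$

Take $N=\lceil C_1\varepsilon_n^{-1/s}\rceil$ with $C_1$ large. Then $\lambda\le\varepsilon_n$ and $\lambda\asymp\varepsilon_n$, and (2.2) gives $nJ_\alpha(\lambda)\le N/C_1$. Lemma 4.3 applies.

(b) Work on $\Omega_n$ with $\delta=m-\hat m$. Fix a level $\lambda\in[\varepsilon_n,1]$, and choose $g\in\mathcal N_\lambda$ within $\lambda$ of $\delta$.

For $\beta\ne\alpha$, round $\max(\lambda,v_\beta^{1/2})$ up to a power of two. By (B3), the resulting function has $O(\log n)$ jumps in $[-R,R]$. Divide $[-R,R]$ into intervals of length $n^{-2}$. Let $\tau_\beta$ equal the rounded function on those intervals where it is constant, and $\infty$ elsewhere. Let $\tau_\alpha$ be a rational constant exceeding $\sup v_\alpha^{1/2}$ on $I$, and $\infty$ outside $I$. Then $\sigma\le\tau$ and $\ell(\pi)\le C(\lambda^{-1/s}+\log^2n)$. Where $\tau$ is finite,

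$$\tau^2\le C\Big\{\lambda^2+\prod_{\beta\ne\alpha}v_\beta(x_\beta)\Big\}.$$

By the hypothesis on shared zeros and compactness, $v_\beta\ge c_0$ on $[-R,R]\setminus G_\beta$ for all $\beta\ne\alpha$, provided that $c_0$ is small. By the replacement property, restricting the integral $J_\alpha$ to $\prod_{\beta\ne\alpha}G_\beta$ loses only a constant factor. For $x_\alpha\in I$ we conclude that

$$\int_{\prod_{\beta\ne\alpha}G_\beta}\frac{\lambda^2}{\lambda^2+\tau^2}\,d\bar x\ge cJ_\alpha(\lambda)-Cn^{-2}\log n\ge c'J_\alpha(\lambda),$$

because $J_\alpha(\lambda)\ge J_\alpha(\varepsilon_n)\ge1/n$.

Let $D(t)$ be the measure of the pairs $(y,y')\in I^2$ with $|\delta_\alpha(y)-\delta_\alpha(y')|>t$. By additivity, for every $\bar x$,

$$D(2M\lambda)\le4\,|\{y\in I:|\delta(y,\bar x)|>M\lambda\}| .$$

Lemma 4.1(a), (4.1) and the admissibility of $q$ now give

$$D(2M\lambda)\le C\frac{\lambda^{-1/s}+\log^2n}{nJ_\alpha(\lambda)}\le C\Big(\frac{\varepsilon_n}\lambda\Big)^{q+1/s}+C\Big(\frac{\varepsilon_n}\lambda\Big)^{q}\varepsilon_n^{1/s}\log^2n. \tag{4.4}$$

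These bounds hold simultaneously at all levels. Since $|\delta_\alpha|_\infty\le2$ and $r<q+1/s$, summing over the levels yields

$$|\delta_\alpha|_r^r\le C\varepsilon_n^r+C\sum_\lambda\lambda^rD(2M\lambda)\le C\varepsilon_n^r+C\varepsilon_n^{1/s+\min(q,r)}\log^3n\le C\varepsilon_n^r .$$

This proves (b).

It remains to verify (2.3). Let $x_\beta$ be uniform on $[-R,R]$, and let $a_\beta$ be the largest order of a zero of $v_\beta$. Then $-\frac12\log v_\beta(x_\beta)$ lies stochastically between two shifts of an exponential variable with mean $a_\beta$. It is bounded if $v_\beta$ has no zero. Adding these independent variables gives, as $t\to0$,

$$V(t):=\Big|\Big\{\bar x\in[-R,R]^{d-1}:\prod_{\beta\ne\alpha}v_\beta\le t^2\Big\}\Big|\asymp t^{1/a}\log^{k-1}(1/t).$$

Now $J_\alpha(\lambda)=\int_0^\infty2\lambda^2t(\lambda^2+t^2)^{-2}V(t)\,dt$. In the three cases of (2.3) this has the order $\lambda^2$, $\lambda^2\log^k(1/\lambda)$ and $\lambda^{1/a}\log^{k-1}(1/\lambda)$ respectively. Formula (2.3) and the claim about $q$ follow. ∎

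With shared zeros, some regressors may be concentrated on very small sets whenever the noise is small. An integrated bound on the other components is then insufficient, and we need a uniform one. We use two elementary facts about a function with bounded Hölder norm on a cell of length $h\asymp\lambda^{1/s}$, where $\lambda\ge n^{-C}$.

(P1) It is within $C\lambda$ of a polynomial of degree less than $s$ whose coefficients are rationals with $O(\log n)$ digits.

(P2) If its supremum norm $\rho$ on the cell exceeds a large multiple of $\lambda$, its absolute value exceeds $\rho/4$ on a subinterval of length $ch$.

The first is Taylor's theorem. The second follows from the first and Markov's bound for the derivative of a polynomial.

LEMMA 4.4. *Fix a small $\eta>0$ and a level $\lambda_0\asymp n^{-s/(s+1)+\eta}$. Let $z$ be a quadratic zero of $v_j$, and let $A$ be a nonempty set of lags with $j\notin A$. Suppose that, for some neighbourhood $U$ of $z$ and all Borel sets $S\subset I^A$ and $T\subset U$,*

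$$\mu\{x_A\in S,\ x_j\in T,\ x_\beta\in I\text{ for all other }\beta\}\ge c|S||T|. \tag{4.5}$$

*Suppose also that on $\Omega_n$ the error $\delta=m-\hat m$ satisfies $|\delta_\beta|_\infty\le C\lambda_0$ for $\beta\notin A\cup\{j\}$. Then on $\Omega_n$ we have $|\delta_\alpha|_\infty\le C'\lambda_0$ for all $\alpha\in A$.*

PROOF. Let $T\ni z$ be an interval of length $\lambda_0$ whose endpoints are rationals with $O(\log n)$ digits. On the slab

$$E=\{x:x_j\in T,\ x_\beta\in I\text{ for }\beta\ne j\}$$

we have $\sigma\le C\lambda_0$. We use the envelope equal to $C\lambda_0$ on $E$ and to $\infty$ elsewhere.

As $\delta_j$ is Lipschitz, $\delta(x)=f(x_A)+O(\lambda_0)$ on $E$, where $f$ is a constant plus $\sum_{\alpha\in A}\delta_\alpha(x_\alpha)$. Divide $I$ into equal cells of length $h\asymp\lambda_0^{1/s}$, and put

$$\zeta=\frac{\log^2n}{n\lambda_0h}=o(n^{-\eta}).$$

Let $\lambda\ge\lambda_0$ be of order $\lambda_0$. Suppose that $f$ is within $C\lambda$ of a sum of $N$ polynomial pieces as in (P1). The corresponding test has code length $O\{(N+1)\log n\}$, so (4.1) and (4.5) give

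$$|\{x\in I^A:|f(x)|>C_2\lambda\}|\le C(N+1)h\zeta. \tag{4.6}$$

The constants here do not depend on $\lambda/\lambda_0$.

First use all the cells, with $\lambda=\lambda_0$. Then $|f|\le C\lambda_0$ outside a set of measure $C\zeta$. By Fubini's theorem, for each $\alpha\in A$ some section $f_\alpha$ of $f$ in the direction $\alpha$ satisfies

$$|\{y\in I:|f_\alpha(y)|>C_1\lambda_0\}|\le C\zeta. \tag{4.7}$$

Each $f_\alpha$ differs from $\delta_\alpha$ by a constant. The difference $f-\sum_\alpha f_\alpha$ is also constant. It is $O(\lambda_0)$, as we see by evaluating it at a point where $f$ and all the $f_\alpha$ are $O(\lambda_0)$. We may therefore replace $f$ by $\sum_\alpha f_\alpha$.

For $\lambda\ge C_1\lambda_0$, let $N(\lambda)$ count the pairs of a lag $\alpha\in A$ and a cell on which $\sup|f_\alpha|>\lambda$. Approximate $f_\alpha$ by a polynomial on the counted cells and by zero on the others. This shows that (4.6) holds with $N=N(\lambda)$.

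Conversely, take a cell counted in $N(C_3\lambda)$, with $C_3$ a large constant. By (P2), $|f_\alpha|>(C_2+d)\lambda$ on a part of it of length $ch$. If the other coordinates avoid the small sets in (4.7), then $|f|>C_2\lambda$ there. Using the lag with the most counted cells, we see that the left side of (4.6) is at least $chN(C_3\lambda)$. Hence

$$N(C_3\lambda)\le n^{-\eta}\{N(\lambda)+1\}.$$

Initially $N(C_1\lambda_0)\le C/h\le n$. After $\lceil1/\eta\rceil+2$ iterations the count is less than one, and hence zero. ∎

PROOF OF THEOREM 2. By repeated subtraction of $\alpha$, the lag $\alpha$ is exceptional exactly when, for each $j\ne\alpha$, every zero of $v_j$ is a zero of $v_{j-\alpha}$.

(a) The lower bound follows from Theorem 1(a) and (2.3), with $a=1$ and $1\le k\le d-1$.

For the upper bound, let $j_*$ be the smallest lag whose factor has a zero. For small $c_0$ we have $G_{j_*}=[-R,R]$. Lemma 4.1(a) then gives (4.5) with $j=j_*$ and $A$ the set of all other lags. Lemma 4.4 proves the claim for every $\alpha\ne j_*$.

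If $\alpha=j_*$ is not exceptional, there are $j\neq\alpha$ and $z$ with $v_j(z)=0<v_{j-\alpha}(z)$. Apply Lemma 4.4 again, now with $A=\{\alpha\}$. Condition (4.5) is Lemma 4.1(b), and the required bounds on the other components have just been proved.

(b) For the upper bound, repeat the proof of Theorem 1(b) with an envelope that is constant on $I^d$ and infinite elsewhere. This gives (4.4) with $\lambda^2$ in place of $J_\alpha(\lambda)$, with $n^{-s/(2s+1)}$ in place of $\varepsilon_n$, and with $q=2$.

For the lower bound take $m^0=0$ and $\Delta_k(x)=\phi_k(x_\alpha)$. The factors $v_j$ with $j<\alpha$ have no zeros. For $j>\alpha$ we have $v_{j-\alpha}\le Cv_j$, because all zeros are quadratic. Put $V_i=\prod_{j>\alpha}v_j(Y_{i-j})$, which is determined before time $i-\alpha$. Then $v(X_{i-\alpha})\le CV_i$, while $v(X_i)\ge cV_i$ whenever $Y_{i-\alpha}\in I$. For $i>d$, Chebyshev's inequality gives

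$$P(Y_{i-\alpha}\ge3/4\mid X_{i-\alpha})\le16\,v(X_{i-\alpha})\le CV_i .$$

This probability cancels the gain in precision, and we obtain

$$E_\omega\sum_k\Big\{1\wedge\frac{\Delta_k^2}{v}(X_i)\Big\}\le C\lambda^2 .$$

So $\sum_ke_k(\omega)\le d+Cn\lambda^2$. Lemma 4.3 applies with $N$ a large multiple of $n^{1/(2s+1)}$. ∎

PROOF OF THEOREM 3. If $m_1$ and $m_2$ are known, choose an accepted function having these two components. On $\Omega_n$ one exists, and its error is $\delta(x)=\delta_3(x_3)$.

Let $\lambda$ be a power of $1/4$ within a factor four of $C_4(n^{-1}\log^2n)^{2s/(s+2)}$. Divide $I$ into cells of length $h\asymp\lambda^{1/s}$, short enough for (P1) to hold with error $\lambda$. For a cell $S$, let $g$ be the polynomial in (P1). Let $\tau=\lambda$ on

$$\{x_1\in I,\ |x_2-2|\le\lambda^{1/2},\ x_3\in S\}$$

and $\tau=\infty$ elsewhere. Then $\sigma\le\tau$. If $\sup_S|\delta_3|$ exceeded a large multiple of $\lambda$, then (P2), Lemma 4.1(b) and (4.1) would give $h\lambda^{1/2}\le Cn^{-1}\log^2n$. This is false for large $C_4$, and the first assertion follows.

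For the lower bound we hide a change in $m_3$ behind a change in $m_1$. Let $\chi$ be smooth and nondecreasing, with $\chi(y)=y$ for $|y|\le2$ and $\chi'(y)=0$ for $|y|\ge3$. Put

$$m^0(x)=\kappa\chi(x_2),\qquad\Delta_k(x)=\phi_k(x_3)-\phi_k(x_1/\kappa).$$

All $m^\omega$ lie in $\mathcal F$ if first $\kappa$ and then $c_1$ are chosen small. At any point at most two of the $\Delta_k$ are nonzero, and $|\Delta_k|\le\lambda$. Since $\phi_k=\phi_k\circ\chi$, we also have

$$|\Delta_k(x)|\le C\lambda N|x_1-\kappa\chi(x_3)| .$$

Fix $i>3$ and put $W=u(Y_{i-2})^{1/2}$. The density bound in the proof of Theorem 1(a) gives $P(W\le t)\le Ct$. Consequently

$$E(1\wedge t^2W^{-2})\le Ct,\qquad E(1\wedge t^2W^{-4})\le Ct^{1/2}. \tag{4.8}$$

We have $\sigma(X_{i-1})\le W$, so the model equation at time $i-1$ gives $|Y_{i-1}-\kappa\chi(Y_{i-3})|\le\lambda+W|\xi_{i-1}|$. Thus

$$|\Delta_k(X_i)|\le C\lambda N(\lambda+W|\xi_{i-1}|),\qquad v(X_i)=u(Y_{i-1})W^4 .$$

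We bound the expectation of $\sum_k\{1\wedge\Delta_k^2/v\}(X_i)$ on two events.

On $\{|Y_{i-1}-2|\ge1/2\}$ we have $u(Y_{i-1})\ge c$. As $\xi_{i-1}$ is independent of $W$, (4.8) bounds the contribution by

$$C\{(\lambda^2N)^{1/2}+\lambda N\}\le C\lambda N .$$

On the interval $(3/2,5/2)$ the conditional density of $Y_{i-1}$ is at most $CW^2$. Indeed, this is a normal density with standard deviation at most $W$, evaluated at distance at least one from its mean. The contribution of the second event is therefore at most

$$CE\Big\{W^2\int_{\mathbb R}\Big(1\wedge\frac{\lambda^2}{t^2W^4}\Big)dt\Big\}\le C\lambda .$$

Altogether $\sum_ke_k(\omega)\le6+Cn\lambda N$. Take $N$ a large multiple of $n^{1/s}$, so that $\lambda$ is a small multiple of $1/n$. Lemma 4.3 completes the proof. ∎
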